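# SIMPLE ITERATION IN LINEAR PROGRAMMING WITH ANALYTIC DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear control system with piecewise analytic coefficients, box constraints on the control, and a linear programming problem at the terminal time. The method of simple iteration (the Arrow–Hurwicz method) is usually rejected for such problems because the Lagrangian is bilinear. We prove that it converges whenever some saddle point has no singular arcs. The convergence is strong in all variables, controls included, and holds from every starting point for all sufficiently small constant steps. Under Slater's condition the error decays at least polynomially. For normal systems with Slater's condition and a nonzero cost vector, the method is globally asymptotically stable for small steps if and only if no optimal terminal point is interior to the attainability set. An example shows that analyticity cannot be replaced by infinite differentiability in the convergence theorem.

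**Key words:** Linear programming, Optimal control, Arrow–Hurwicz method, Bang-bang control, Strong convergence, Stability.

## Introduction

Antipin and Khoroshilova [1] placed a linear programming problem on the attainability set of a linear control system and looked for a method that converges in all primal and dual variables. The first candidate is simple iteration: integrate the state and adjoint equations, then make one projected gradient step in the control and in the multiplier [1, (6.1)–(6.4)]. They set it aside, since simple iteration does not converge for saddle-point problems in general. In its place they used Korpelevich's extragradient method [2], which doubles the work per step, and obtained weak convergence of a subsequence of controls.

This choice agrees with the existing theory. The method of Arrow and Hurwicz [3] converges under conditions of strong convexity type [4, 5]. On bilinear problems with a constant step, even its alternating version can fail to converge [6]. For matrix games, the recent results of Nan, Iyengar, Kroer and Das Gupta [7] give convergence of the averages of the alternating version, together with counterexamples for the last iterate. For bang-bang control, Preininger and Vuong [8] proved strong convergence of gradient projection. Their problem has no terminal constraints, so there is no multiplier to cause oscillation.

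We show that dynamics changes this picture. Let the control be restricted to a box and let the coefficients be piecewise analytic. If some saddle point has no singular arcs, then simple iteration with a small constant step converges strongly from every starting point (Theorem 1). The switching function may have zeros of any finite order, and the multiplier need not be unique. The same theorem covers smooth convex terminal costs and a class of differential games. Under additional assumptions we obtain rates of convergence (Theorem 2) and an exact stability criterion (Theorem 3). With $C^\infty$ coefficients the convergence can fail for every step length (Theorem 4).

When all zeros of the switching function are simple, the Lagrangian grows quadratically in the $L_1$ norm of the control [8, 9], and this can stand in for strong convexity. At a multiple zero this growth is lost, and we use a different mechanism. Each value $u(t)$ evolves as a stop element of hysteresis theory [10], which loses energy when it strikes a bound. Analyticity implies that oscillation of some values is accompanied by drift or by such collisions at a comparable set of other values.

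Two earlier ideas enter the argument. Holding and Lestas [11] showed, in continuous time and finite dimension, that the limiting motions of projected saddle dynamics are isometric and do not feel the switching of constraints. Our comparison of the sequence with its own shifts is a quantitative counterpart of this fact. The Remez-type inequality, and its use with intervals enlarged to a critical size, come from Kleinbock and Margulis [12].

## 1. Problem statement

Consider the problem

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0,\tag{1.1}$$

$$\langle\varphi_1,x(t_1)\rangle\to\min,\qquad A_1x(t_1)\le a_1,\tag{1.2}$$

$$u\in U=\{u\in L_2^r[t_0,t_1]\ :\ |u_i(t)|\le1\ \text{a.e.},\ i=1,\dots,r\}.\tag{1.3}$$

Here $x(t)\in R^n$ and $A_1$ is an $m\times n$ matrix. In [1] the set $U$ is written as a ball of $L_2$; we work with the classical pointwise bounds. The attainability set at time $t_1$ is denoted by $X_1$.

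Except in Section 8, the matrices $D,B$ are *piecewise analytic*. This means that $[t_0,t_1]$ splits into finitely many closed intervals, on each of which $D,B$ agree a.e. with functions analytic in a neighborhood of that interval. Let $\Omega$ be the disjoint union of $r$ copies of these intervals. We regard a control as a scalar function on $\Omega$ with values in $[-1,1]$. The functions $B^T\psi$, where $\psi$ solves $\frac{d}{dt}\psi+D^T\psi=0$, form a finite-dimensional space $V$ of functions analytic on each interval of $\Omega$.

By Cauchy's formula, the cost equals $\langle\sigma_0,u\rangle$ up to a constant, and

$$A_1x(t_1)-a_1=Au-b,\qquad Au=\int_\Omega g(t)u(t)\,dt,$$

where $\sigma_0$ and the components of $g$ belong to $V$. *Slater's condition* means that $Au<b$ for some $u\in U$.

## 2. Lagrangian and method of simple iteration

The Lagrangian is $L(u,p)=\langle\sigma_0,u\rangle+\langle p,Au-b\rangle$ on $U\times R^m_+$. Its gradient in $u$ is the switching function

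$$\sigma_p=\sigma_0+\langle g,p\rangle=B^T\psi,\qquad \psi(t_1)=\varphi_1+A_1^Tp.$$

A saddle point $(u^*,p^*)$ is *nonsingular* if $\sigma_{p^*}\ne0$ a.e. For piecewise analytic data this says that there are no singular arcs.

The method of simple iteration is

$$
\begin{gathered}
\frac{d}{dt}x^k=Dx^k+Bu^k,\quad x^k(t_0)=x_0,\qquad \frac{d}{dt}\psi^k+D^T\psi^k=0,\quad\psi^k(t_1)=\varphi_1+A_1^Tp^k,\\
p^{k+1}=\pi_+\big(p^k+\alpha(A_1x^k(t_1)-a_1)\big),\qquad u^{k+1}=\pi_U(u^k-\alpha B^T\psi^k),
\end{gathered}\tag{2.1}
$$

where $\pi_+$ and $\pi_U$ are the projections onto $R^m_+$ and $U$.

We analyze it in a more general form. Let $P\subset R^m$ be closed and convex, let $Z=U\times P$, and let $F=(\sigma,\eta):Z\to L_2(\Omega)\times R^m$. Denote by $Z^*$ the set of points $z'\in Z$ such that $\langle F(z'),z-z'\rangle\ge0$ for all $z\in Z$. These are the fixed points of the process

$$z^{k+1}=\pi_Z\big(z^k-\alpha F(z^k)\big),\qquad z^k=(u^k,p^k)\in Z.\tag{2.2}$$

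We assume the following.

**(H1)** $F$ is monotone and Lipschitz with constant $\Lambda>0$, and $\eta$ is bounded on $Z$. All values of $\sigma$ lie in a finite-dimensional space $V$ of functions analytic on each closed interval of $\Omega$.

**(H2)** Either $F=(\nabla_uL,-\nabla_pL)$ for a convex-concave function $L$, or $P$ is a single point.

**(H3)** There is $z^*=(u^*,p^*)\in Z^*$ such that $\sigma^*=\sigma(z^*)\neq0$ a.e.

Method (2.1) corresponds to $F(u,p)=(\sigma_p,b-Au)$, which satisfies (H1) and (H2). These two conditions also hold for a convex terminal cost with Lipschitz gradient. With $P$ a point, they hold for zero-sum games in which each player steers a system (1.1), (1.3) and the terminal payoff is convex-concave with Lipschitz gradient.

By (H3), $u^*=-\operatorname{sign}\sigma^*$. Monotonicity gives

$$\langle F(z),z-z^*\rangle\ge\langle F(z^*),z-z^*\rangle\ge\int_\Omega|\sigma^*|\,|u-u^*|\,dt,\qquad z\in Z.\tag{2.3}$$

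In particular, every point of $Z^*$ has first component $u^*$.

## 3. Energy estimates

In Sections 3–5 we assume (H1)–(H3) and $\alpha\Lambda\le1$. Fix $R\ge0$, a point $z'\in Z^*$ with $\|z'-z^*\|\le R$, and a horizon $N$. Constants denoted by $C$ may depend on the problem and on $R$, but not on $\alpha$, $N$, $z^0$, $z'$ or the lag $h$ introduced below. Put $F^k=F(z^k)$ and

$$\Delta^k=z^{k+1}-z^k,\quad\delta_k=\|\Delta^k\|,\quad\gamma_k=-\alpha\langle F^k,\Delta^k\rangle,\quad E=\|z^0-z'\|^2+\sum_{k=0}^N\delta_k^2 .$$

Our aim is to bound $E$ independently of $N$.

**1.** The vector $\nu^k=-\alpha F^k-\Delta^k$ is normal to $Z$ at $z^{k+1}$, that is, $\langle\nu^k,z^{k+1}-z\rangle\ge0$ for $z\in Z$. This also holds for each of its two components. The first component $\nu_u^k(t)$ is positive only where $u^{k+1}(t)=1$, and negative only where $u^{k+1}(t)=-1$.

Normality of $\nu^k$ gives $\gamma_k\ge\delta_k^2$. For $k\ge1$, normality of $\nu^{k-1}$ gives

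$$-\alpha\langle F^{k-1},z-z^k\rangle\le\delta_{k-1}\|z-z^k\|,\qquad z\in Z.\tag{3.1}$$

Taking $z=z^{k+1}$ and using the Lipschitz condition, we obtain

$$\delta_k^2\le\gamma_k\le(1+\alpha\Lambda)\delta_{k-1}\delta_k,\qquad\sum_{k=1}^N\gamma_k\le2E.\tag{3.2}$$

Moreover, $\|z^1-z'\|\le2\|z^0-z'\|$, so $\delta_0\le3\|z^0-z'\|$.

**2.** For every $z\in Z$ we have the identity

$$\tfrac12\|z^{k+1}-z\|^2-\tfrac12\|z^k-z\|^2+\alpha\langle F^k,z^k-z\rangle+\langle\nu^k,z^{k+1}-z\rangle=\gamma_k-\tfrac12\delta_k^2.\tag{3.3}$$

The same identity holds for $u$ and $p$ separately, each with a right-hand side at most $\gamma_k$. Summation with $z=z'$ yields

$$\|z^k-z'\|^2\le8E\quad(k\le N+1),\qquad\sum_{k=1}^N\langle\nu_u^k,u^{k+1}-u^*\rangle\le4E.\tag{3.4}$$

Put $\omega_k=\int_\Omega|\sigma^*|\,|u^k-u^*|\,dt$. Summation with $z=z^*$, together with (2.3) and (3.4), yields

$$\alpha\sum_{k=1}^N\omega_k\le\tfrac12\|z^1-z^*\|^2-\tfrac12\|z^{N+1}-z^*\|^2+2E\le C\big(E+\|z'-z^*\|\sqrt E\big).\tag{3.5}$$

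**3.** We next compare the sequence with its shifts. Add (3.3) at step $k$ with $z=z^l$ to (3.3) at step $l$ with $z=z^k$, and subtract $\langle\Delta^k,\Delta^l\rangle$ from both sides. Monotonicity gives

$$\tfrac12\|z^{l+1}-z^{k+1}\|^2-\tfrac12\|z^l-z^k\|^2+\langle\nu^k,z^{k+1}-z^l\rangle+\langle\nu^l,z^{l+1}-z^k\rangle\le\gamma_k+\gamma_l.\tag{3.6}$$

For fixed $l-k$ the first two terms telescope. Hence, uniformly in the integer $s$,

$$\sum_{k:\ 1\le k,\,k+s\le N}\langle\nu_u^k,u^{k+1}-u^{k+s}\rangle\le CE.\tag{3.7}$$

**4.** For a lag $h\ge0$ put

$$S_h=\sum_{k=1}^{N-h}\|z^{k+h}-z^k\|^2=S_h^u+S_h^p,$$

where the two parts refer to the two components. We claim that the motion of the multiplier is controlled by that of the control:

$$S_h\le3S_h^u+ChE.\tag{3.8}$$

Only the first alternative in (H2) needs proof, and we may assume $1\le h<N$. Put $\lambda_k=\alpha(L(z^k)-L(z'))$. Convexity, concavity and the saddle inequalities give

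$$-\alpha\langle\eta(z^k),p^k-p'\rangle\le\lambda_k\le\alpha\langle\sigma(z^k),u^k-u^*\rangle .$$

By the two components of (3.3), the sum of $\lambda_k$ over any subinterval of $[1,N]$ is therefore at most $CE$ in absolute value.

Now use the $u$-component of (3.3) at step $k$ with test point $u^l$, and the $p$-component at step $l$ with test point $p^k$:

$$\|u^{k+1}-u^l\|^2-\|u^k-u^l\|^2\le2\alpha\big(L(u^l,p^k)-L(z^k)\big)+2\gamma_k,$$

$$|p^{l+1}-p^k|^2-|p^l-p^k|^2\le2\alpha\big(L(z^l)-L(u^l,p^k)\big)+2\gamma_l.$$

On addition the mixed value $L(u^l,p^k)$ cancels. Put $l=k+j$ and sum over $1\le k\le N-j$, bounding the end terms by (3.4). This gives

$$S^p_{j+1}-S^p_j\le S^u_j-S^u_{j-1}+CE.$$

Since $S_1^p\le E$, it follows that $S_h^p\le S_{h-1}^u+ChE$. The triangle inequality gives $S_{h-1}^u\le2S_h^u+CE$, and (3.8) follows.

## 4. Oscillation estimates

Analyticity enters through the following property (cf. [12, Proposition 3.4]). There is $c_0\in(0,1)$ such that, for every $f\in V$ and every interval $J\subset\Omega$,

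$$\operatorname{mes}\{t\in J:\ |f(t)|<c_0\max\nolimits_J|f|\}\le|J|/8.\tag{4.1}$$

To verify it, restrict $V$ to one interval $I$ of $\Omega$. By analyticity and compactness, there are $d$ and $c>0$ with $\sum_{j\le d}|f^{(j)}(t)|\ge c\max_I|f|$ for all $f\in V$ and $t\in I$. Suppose that (4.1) fails along a sequence of pairs $(f,J)$ with constants $c_0\to0$. Rescale each $J$ to $[0,1]$ and normalize $f$ to have maximum modulus one there. A subsequence converges uniformly to a nonzero analytic function. If $|J|\to0$, this follows from Taylor's formula, and the limit is a polynomial of degree at most $d$. Otherwise it follows from $\dim V<\infty$. The limit vanishes on a set of measure at least $1/8$, which is impossible.

Let $f_1,\dots,f_M\in V$. Put $c_1=c_0^2/4$ and

$$f=\sum_if_i,\qquad\ell=\sum_i|f_i|,\qquad\hat\ell=\min(\ell,4M),\qquad\mu(J)=\sum_i\max\nolimits_J|f_i|.$$

The next lemma compares almost complete cancellation in the sum $f$ with partial cancellation. It is essential that its constant does not depend on $M$.

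**Lemma 1.** *Let $I$ be an interval of $\Omega$ with $\mu(I)>0$.*

*(a) If $\max_I|f|\ge c_0\mu(I)/4$, then*

$$\int_{I\cap\{|f|<c_1\ell\}}\hat\ell^{\,2}dt\le\frac{40}{c_0^2}\int_{I\cap\{c_1\ell\le|f|\le\ell/2\}}\hat\ell^{\,2}dt.$$

*(b) Otherwise, $\ell\ge c_0\mu(I)/2$ and $|f|\le\ell/2$ on at least half of $I$.*

P r o o f. Let $J\subset I$, and let $J_i$ be the exceptional set in (4.1) for $f_i$. The function $\sum_i1_{J_i}\max_J|f_i|$ has mean at most $\mu(J)/8$ on $J$, so it is at most $\mu(J)/2$ on three quarters of $J$. Applying (4.1) also to $f$, we find that on at least half of $J$

$$c_0\mu(J)/2\le\ell\le\mu(J),\qquad c_0\max\nolimits_J|f|\le|f|\le\max\nolimits_J|f|.\tag{4.2}$$

With $J=I$ this proves (b).

In case (a), denote the two domains of integration by $G_0$ and $G_1$. Let $t\in G_0$. As $J$ expands continuously from $\{t\}$ to $I$, the ratio $\max_J|f|/\mu(J)$ starts below $c_0/4$ and ends at or above $c_0/4$. Choose $J_t\ni t$ for which it equals $c_0/4$. By (4.2), at least half of $J_t$ lies in $G_1$ and satisfies $\ell\ge c_0\ell(t)/2$.

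For $\lambda>0$, the intervals $J_t$ with $\ell(t)>\lambda$ cover $G_0\cap\{\ell>\lambda\}$. Vitali's covering lemma gives

$$\operatorname{mes}(G_0\cap\{\ell>\lambda\})\le10\operatorname{mes}(G_1\cap\{\ell>c_0\lambda/2\}).$$

Multiply by $2\lambda$ and integrate over $0<\lambda<4M$. The lemma is proved.

We now show that, up to dissipated energy, the length of a polygon inscribed in the sequence of controls is comparable to its chord. Constants $C_M$ may depend additionally on $M$.

**Lemma 2.** *There is $C_0\ge1$, depending only on $V$, such that for all integers $M,h\ge1$ and $1\le k\le N-Mh$*

$$\Big(\sum_{i=1}^M\|u^{k+ih}-u^{k+(i-1)h}\|\Big)^2\le C_0\|u^{k+Mh}-u^k\|^2+e_k,$$

*where $e_k\ge0$ and $\sum_ke_k\le C_MhE$.*

P r o o f. **1.** Put $k_i=k+ih$. Consider the actual increments of the control and the increments before projection:

$$y_i=u^{k_i}-u^{k_{i-1}},\qquad f_i=-\alpha\sum_{j=k_{i-1}}^{k_i-1}\sigma(z^j)=y_i+\sum_{j=k_{i-1}}^{k_i-1}\nu_u^j.$$

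Then $f_i\in V$, and we use the notation of Lemma 1. Let $y=\sum y_i$ and $v=\sum|y_i|$. Let $\rho_+$ and $\rho_-$ be the sums of the positive and negative parts of $\nu_u^j$ over $k\le j<k_M$, and let $\rho=\rho_++\rho_-$. Pointwise,

$$y_i-\rho_-\le f_i\le y_i+\rho_+,\qquad\sum_i|f_i-y_i|\le\rho.\tag{4.3}$$

Collisions with the bounds are measured by the function

$$\kappa=\sum_{i=0}^M\sum_{j=k}^{k_M-1}\nu_u^j\,(u^{j+1}-u^{k_i})=\sum_{i=0}^M\big[\rho_+(1-u^{k_i})+\rho_-(1+u^{k_i})\big].$$

For either choice of sign, $\sum_i(1\pm u^{k_i})\ge v/2$. Therefore

$$\kappa\ge\rho v/2,\qquad\kappa\ge2\min(\rho_+,\rho_-).\tag{4.4}$$

Applying (3.7) for each of the $(M+1)Mh$ values of the pair $(i,j-k)$, we also get

$$\sum_k\int_\Omega\kappa\,dt\le C_MhE.\tag{4.5}$$

**2.** Let $T=\{t:\rho\le v\}$. By (4.3) and (4.4), $|y_i-1_Tf_i|\le\min(\rho,v)\le\sqrt{2\kappa}$. On $T$ we have $\ell\le2v\le4M$, so $\ell=\hat\ell$ there. If $w$ runs over an orthonormal basis of the space $1_TV$, then

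$$\sum_i\|1_Tf_i\|\le\sum_w\sum_i|\langle1_Tf_i,w\rangle|\le\sum_w\langle1_T\ell,|w|\rangle\le\dim V\,\|1_T\hat\ell\|.$$

Consequently,

$$\Big(\sum_i\|y_i\|\Big)^2\le2(\dim V)^2\int_T\hat\ell^{\,2}dt+4M^2\int_\Omega\kappa\,dt.\tag{4.6}$$

It remains to estimate the first integral on each interval $I$ of $\Omega$. We use the elementary implication

$$|f|\le\ell/2\quad\Longrightarrow\quad\max_if_i\ge\frac{\ell}{4M}\ \text{ and }\ \min_if_i\le-\frac{\ell}{4M}.\tag{4.7}$$

**3.** Suppose that $I$ is as in Lemma 1(a). Consider a point with $|f|\ge c_1\ell$ that either lies in $T$ or satisfies $|f|\le\ell/2$. We claim that at this point

$$\hat\ell^{\,2}\le4c_1^{-2}y^2+C_M\kappa.\tag{4.8}$$

If $\rho\le|f|/2$, then $|y|\ge c_1\ell/2$ and the claim follows. So assume $\rho>|f|/2\ge c_1\ell/2$. At a point of $T$, (4.4) gives $\kappa\ge\rho^2/2$, which suffices.

At a point with $|f|\le\ell/2$, assume by symmetry that $\rho_-\ge c_1\ell/4$. By (4.3) and (4.7), either $v\ge\ell/(8M)$ or $\rho_+\ge\ell/(8M)$. By (4.4), these cases give $\ell^2\le C_M\kappa$ and $\ell\le C_M\kappa$, respectively. Since $\hat\ell^{\,2}\le\min(\ell^2,4M\ell)$, the claim holds in both.

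Combining (4.8) with Lemma 1(a), we obtain

$$\int_{T\cap I}\hat\ell^{\,2}dt\le(1+40c_0^{-2})\int_I\big(4c_1^{-2}y^2+C_M\kappa\big)dt.\tag{4.9}$$

**4.** Suppose that $I$ is as in Lemma 1(b), and write $\mu=\mu(I)$. By (H3), there is a fixed $s_0>0$ such that $|\sigma^*|\ge s_0$ on three quarters of $I$. So on a set of measure at least $|I|/4$ we have simultaneously

$$|\sigma^*|\ge s_0,\qquad \ell\ge c_0\mu/2,\qquad |f|\le\ell/2.$$

At a point of this set with $u^*=-1$, (4.3) and (4.7) give

$$\frac{\ell}{4M}\le\max_iy_i+\rho_+\le\sum_{i=1}^M|u^{k_i}-u^*|+\sum_{j=k}^{k_M-1}\nu_u^j\,(u^{j+1}-u^*).$$

By symmetry, the outer inequality also holds where $u^*=1$. Integration yields

$$\mu\le C_M\Big(\sum_{i=1}^M\omega_{k_i}+\sum_{j=k}^{k_M-1}\langle\nu_u^j,u^{j+1}-u^*\rangle\Big).\tag{4.10}$$

On the other hand, $\max_I|f|\le\mu/4$, and all norms on $V$ are equivalent. Hence

$$\tfrac34\mu\le\sum_i\max\nolimits_I|f_i-f/M|\le C_M\,\alpha h\max_{k\le j,j'<k_M}\|z^j-z^{j'}\|.$$

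The last maximum is at most $C\sqrt E$ by (3.4). It is also at most $C(1+\alpha Mh)$, because $U$ and $\eta$ are bounded. The second bound gives $\min(\mu,1)\le C_M\alpha h$ when $\alpha h\le1$, and this inequality is trivial when $\alpha h>1$. Thus

$$\min(\mu,1)\le C_M\,\alpha h\min(1,\sqrt E).$$

Since $\int_I\hat\ell^{\,2}dt\le C_M\,\mu\min(\mu,1)$, inequality (4.10) now gives

$$\int_I\hat\ell^{\,2}dt\le C_M\Big(\alpha h\min(1,\sqrt E)\sum_{i=1}^M\omega_{k_i}+\sum_{j=k}^{k_M-1}\langle\nu_u^j,u^{j+1}-u^*\rangle\Big).$$

By (3.4) and (3.5), the sum of the right-hand side over $k$ is at most $C_MhE$. Together with (4.5), (4.6) and (4.9), this proves the lemma.

## 5. Proof of method convergence

**Theorem 1.** *Assume (H1)–(H3). For each $R\ge0$ there are $\alpha_0>0$ and $C$ such that, for $0<\alpha\le\alpha_0$, every $z^0\in Z$ and every $z'\in Z^*$ with $\|z'-z^*\|\le R$, process (2.2) satisfies*

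$$\sup_k\|z^k-z'\|^2+\sum_{k=0}^\infty\|z^{k+1}-z^k\|^2\le C\|z^0-z'\|^2.\tag{5.1}$$

*The whole sequence $z^k$ converges in norm to a point of $Z^*$.*

*In particular, let problem (1.1)–(1.3) have piecewise analytic coefficients and a nonsingular saddle point. Then method (2.1) with $0<\alpha\le\alpha_0$ converges to a saddle point from every starting point. The controls converge in $L_2$ and almost everywhere, the multipliers converge in $R^m$, and the state and adjoint trajectories converge uniformly.*

P r o o f. We first show that $S_h$ grows at most linearly in $h$, with a constant independent of $\alpha$. We then compare this with the almost straight motion of the iterates over $h\ll1/\alpha$ steps.

**1.** For $1\le k\le N-Mh$ let $y_1,\dots,y_M$ be as in Lemma 2. By (3.6),

$$\|y_i\|^2\le H_k:=\|z^{k+h}-z^k\|^2+4\sum_{j=k}^{k+Mh-1}\gamma_j .$$

It follows that

$$\frac1M\sum_i\|y_i\|^2\le\frac{\sqrt{H_k}}{M}\sum_i\|y_i\|\le\frac{H_k}6+\frac3{2M^2}\Big(\sum_i\|y_i\|\Big)^2 .$$

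Sum over $k$. For each $i$, the sum of $\|y_i\|^2$ omits at most $Mh$ terms of $S_h^u$, each bounded by $CE$. This remains true when the range of $k$ is empty. Using (3.2) and Lemma 2, we get

$$S_h^u\le\frac16S_h+\frac{3C_0}{2M^2}S_{Mh}+C_MhE.$$

Together with (3.8), this gives

$$\frac{S_h}{h}\le\frac{9C_0}{M}\cdot\frac{S_{Mh}}{Mh}+C_ME.$$

Fix $M\ge18C_0$ and iterate. Since $S_h=0$ for $h\ge N$, we arrive at

$$S_h\le C_1hE\qquad\text{for all }h\ge1,\tag{5.2}$$

with $C_1$ depending only on the problem and on $R$.

**2.** By (3.1) with $z=z^{k+h}$, for $1\le k\le N-h$ we have

$$
\begin{aligned}
\sum_{j=k}^{k+h-1}\delta_j^2\le\sum_{j=k}^{k+h-1}\gamma_j&=-\alpha\langle F^{k-1},z^{k+h}-z^k\rangle-\alpha\sum_{j=k}^{k+h-1}\langle F^j-F^{k-1},\Delta^j\rangle\\
&\le\delta_{k-1}\|z^{k+h}-z^k\|+\alpha\Lambda\Big(\sum_{j=k-1}^{k+h-1}\delta_j\Big)^2.
\end{aligned}
$$

Put $\Sigma=\sum_{j=h}^{N-h}\delta_j^2$. Summation over $k$ and the Cauchy–Schwarz inequality give $h\Sigma\le\sqrt{ES_h}+\alpha\Lambda(h+1)^2E$. By (5.2),

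$$\Sigma\le\big(\sqrt{C_1/h}+4\alpha\Lambda h\big)E.$$

Fix an integer $h\ge36^2C_1$ and set $\alpha_0=1/(144\Lambda h)$. Then $\Sigma\le E/18$ for $\alpha\le\alpha_0$.

Let $N\ge3h$. By (3.2), $\delta_j$ grows by a factor of at most $(1+\alpha\Lambda)^h\le2$ in $h$ steps. Hence the terms $\delta_j^2$ with $N-h<j\le N$ add up to at most $4\Sigma$. Those with $j<h$ add up to at most $36h\|z^0-z'\|^2$. Thus

$$E\le37h\|z^0-z'\|^2+5\Sigma\le37h\|z^0-z'\|^2+E/2.$$

So $E\le74h\|z^0-z'\|^2$ for all large $N$. With (3.4), this proves (5.1).

**3.** By (3.5), $\sum_k\omega_k<\infty$. Since $\sigma^*\ne0$ a.e., we have $u^k\to u^*$ a.e., and then in $L_2$ by dominated convergence. The sequence $p^k$ is bounded, so $z^k$ has a strong cluster point $z^\infty$. Since $\delta_k\to0$, this is a fixed point of (2.2).

By (3.3), $\|z^{k+1}-z^\infty\|^2\le\|z^k-z^\infty\|^2+2\gamma_k$, and $\sum_k\gamma_k<\infty$ by (3.2). Hence $z^k\to z^\infty$. Uniform convergence of $x^k$ and $\psi^k$ follows from Cauchy's formula. The theorem is proved.

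## 6. Rate of convergence

We return to (1.1)–(1.3) and assume Slater's condition. The set $P^*$ of multipliers is then nonempty and compact. If there is a nonsingular saddle point, we take $R=\operatorname{diam}P^*$ in Theorem 1, so that (5.1) holds for all $z'\in Z^*$.

Let $\varkappa\ge1$ be an upper bound for the orders of the zeros of $\sigma^*$. A *switching point* is an interior point of an interval of $\Omega$ at which $\sigma^*$ changes sign. The sharp rate requires the following condition.

**(N)** If $q\in R^m$ has $q_i=0$ for all inactive constraints and $\langle g(\tau),q\rangle=0$ at all switching points $\tau$, then $q=0$.

**Theorem 2.** *Let (1.1)–(1.3) have piecewise analytic coefficients, satisfy Slater's condition and have a nonsingular saddle point. Fix $0<\alpha\le\alpha_0$. Then for some $\theta>0$*

$$\operatorname{dist}^2(z^k,Z^*)=O(k^{-\theta}),$$

*uniformly on bounded sets of starting points. Under (N), the saddle point is unique and one can take $\theta=1/\varkappa$.*

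P r o o f. Constants may now depend on $\alpha$ and on the bounded set of starting points.

**1.** We have $\operatorname{mes}\{|\sigma^*|<s\}\le Cs^{1/\varkappa}$, so $\|u^k-u^*\|_{L_1}\le Cs^{1/\varkappa}+\omega_k/s$ for all $s>0$. This gives the familiar growth estimate (cf. [8, 9])

$$\|u^k-u^*\|_{L_1}^{1+\varkappa}\le C\omega_k.\tag{6.1}$$

For $p\ge0$ put

$$\Gamma(p)=L(z^*)-\min_{u\in U}L(u,p)=\langle p,b-Au^*\rangle+2\int_\Omega(\sigma_pu^*)_+dt,$$

$$\Theta(p)=\langle p,b-Au^*\rangle+\operatorname{ess\,sup}\,(\sigma_pu^*)_+ .$$

The control $u^*$ is constant on each of finitely many intervals, and on these the functions $\sigma_p$ are uniformly Lipschitz for bounded $p$. Hence $\Theta^2\le C\Gamma$ on bounded sets.

The function $\Theta$ is continuous and subanalytic, and its zero set in $R^m_+$ is $P^*$. By the Łojasiewicz inequality [13, Theorem 6.4], on a compact subanalytic set such a function dominates a constant multiple of a power of the distance to its zero set. Thus, on bounded sets and for some $\beta\ge1$,

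$$\operatorname{dist}^2(p,P^*)\le C\,\Gamma(p)^{1/\beta}.\tag{6.2}$$

We also have $\Theta(p)\ge|\langle g(\tau),p-p^*\rangle|$ at each switching point, and $|p_i-p_i^*|\le C\Theta(p)$ for each inactive constraint. Under (N) it follows that $|p-p^*|\le C\Theta(p)$. In that case $P^*=\{p^*\}$ and $\beta=1$.

**2.** Let $d_k=\operatorname{dist}^2(z^k,Z^*)$. Suppose $d_0\le d$, and let $z'$ be the solution nearest to $z^0$. Put $d'=d$ under (N) and $d'=\sqrt d$ otherwise. By (5.1), (3.5) and (6.1), for any integers $h,N\ge1$ there is $1\le j\le N$ such that

$$\sum_{k=j}^{j+h}\big(\delta_k^2+\|u^k-u^*\|_{L_1}^{1+\varkappa}\big)\le Chd'/N.$$

Put $\xi=(hd'/N)^{1/(1+\varkappa)}$. Let $\bar p$ be the mean of $p^j,\dots,p^{j+h-1}$, and let $\bar u$ minimize $L(\cdot,\bar p)$ on $U$. For $z=(\bar u,p')$ we have

$$\langle F^k,z^k-z\rangle=L(u^k,p')-L(\bar u,p^k)\ge L(z^*)-L(\bar u,p^k).$$

Summing (3.3) over $j\le k<j+h$, we find

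$$\alpha h\,\Gamma(\bar p)\le Cd+2\|u^j-u^{j+h}\|_{L_1}\le C(d+\xi).$$

Also $|p^j-\bar p|^2\le Ch^2d'/N$ and $\|u^j-u^*\|^2\le C\xi$. By (6.2),

$$d_j\le C\Big[\xi+\frac{h^2d'}N+\Big(\frac{d+\xi}{h}\Big)^{1/\beta}\Big].$$

**3.** Take $h=\lceil Kd^{1-\beta}\rceil$, with $K$ a large constant. Then take the least $N$ for which $\xi\le d/K$ and $h^2d'/N\le d/K$. We get $d_j\le d/2$ and $N\le Cd^{-1/\theta}$ for some $\theta>0$. Under (N), $h$ is constant and $N\le Cd^{-\varkappa}$.

Restart from $z^j$ with $d/2$ in place of $d$, and continue. Each level $\varepsilon$ is reached within $C\varepsilon^{-1/\theta}$ steps. By (5.1), $d_k\le C\varepsilon$ from then on. The theorem is proved.

The exponent $1/\varkappa$ is sharp for every odd $\varkappa$. Minimize $\int_{-1}^1(t^\varkappa-1)u\,dt$ subject to $\int_{-1}^1u\,dt\le0$, starting from $u^0=0$, $p^0=1$. Then $p^k=1$ and $u^k=\pi_U(-k\alpha t^\varkappa)$, so $\|u^k-u^*\|^2$ has exact order $k^{-1/\varkappa}$. The extragradient method produces the same sequence, so its additional half-step cannot improve this exponent.

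Theorem 2 also gives robustness. Suppose that each step is computed in $Z$ with an error at most $\varepsilon$. Over $2K$ steps, the computed sequence departs from the exact one by at most $4^K\varepsilon$. Take $K$ large and restart the comparison every $K$ steps. It follows that $\limsup_k\operatorname{dist}(z^k,Z^*)$ tends to zero with $\varepsilon$.

## 7. Stability criterion

System (1.1) is *normal* if $B^T\psi\neq0$ a.e. on $\Omega$ for every nonzero adjoint solution $\psi$. For constant matrices, this is the Kalman rank condition for each column of $B$.

The set $Z^*$ is *stable* if, for each $\varepsilon>0$, all sequences starting sufficiently close to it stay within distance $\varepsilon$ of it. It is *globally asymptotically stable* if, in addition, it attracts every sequence.

**Theorem 3.** *Let the system be piecewise analytic and normal, let $\varphi_1\ne0$, and let Slater's condition hold.*

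*(a) If no optimal terminal point belongs to $\operatorname{int}X_1$, then $Z^*$ is globally asymptotically stable under (2.1) for all sufficiently small $\alpha>0$, and the conclusions of Theorems 1 and 2 hold.*

*(b) If some optimal terminal point belongs to $\operatorname{int}X_1$, then $Z^*$ is unstable for every $\alpha>0$.*

P r o o f. **1.** Normality implies $\operatorname{int}X_1\ne\emptyset$. Let $x_1^*$ be an optimal terminal point. In case (a), the polyhedron

$$\{x:\ A_1x\le a_1,\ \langle\varphi_1,x-x_1^*\rangle\le0\}$$

does not meet $\operatorname{int}X_1$. Separation gives a nonzero normal $\psi_1$ to this polyhedron at $x_1^*$ such that $\langle\psi_1,x-x_1^*\rangle\ge0$ on $X_1$. We can write

$$\psi_1=\lambda\varphi_1+A_1^Tp,\qquad\lambda\ge0,\quad p\ge0,\quad\langle p,A_1x_1^*-a_1\rangle=0.$$

Slater's condition excludes $\lambda=0$. So $p/\lambda$ is a multiplier with a nonzero adjoint trajectory, and by normality it gives a nonsingular saddle point. Theorems 1 and 2 apply, and (5.1) gives stability.

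**2.** In case (b), take an optimal $x_1^*\in\operatorname{int}X_1$. It is a local, and hence global, solution of the static problem (1.2) on $R^n$. That problem has a strictly complementary primal-dual pair [14]. Moving $x_1^*$ slightly toward its primal member, we may assume that

$$\varphi_1+A_1^Tp^*=0,$$

where $p^*\ge0$ is positive exactly on the set $J$ of constraints active at $x_1^*$. Being interior, $x_1^*$ is reached by a control with $\|u^*\|_{L_\infty}<1$. Then $z^*=(u^*,p^*)$ is a saddle point with $\sigma_{p^*}=0$.

Let $A_J$ consist of the rows of $A$ with indices in $J$. Normality and $\varphi_1\neq0$ give $\sigma_0\ne0$, so $A_J\ne0$. Choose unit singular vectors $v,e$ with

$$A_Jv=se,\qquad A_J^*e=sv,\qquad s>0,$$

and extend $e$ by zero outside $J$. The function $v$ is bounded. Therefore, on the points $z^*+(\xi v,\zeta e)$ with $(\xi,\zeta)$ in a small fixed disc, method (2.1) acts as

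$$(\xi,\zeta)\mapsto(\xi-\alpha s\zeta,\ \zeta+\alpha s\xi).$$

This map multiplies $\xi^2+\zeta^2$ by $1+\alpha^2s^2$.

For any saddle point $(u',p')$, the pairs $(u',p^*)$ and $(u^*,p')$ are saddle points too. Hence $A_J(u'-u^*)=0$, the vector $p'$ vanishes outside $J$, and $A^*(p'-p^*)=0$. It follows that $v\perp u'-u^*$ and $e\perp p'-p^*$. So the squared distance from $z^*+(\xi v,\zeta e)$ to $Z^*$ equals $\xi^2+\zeta^2$. Sequences starting arbitrarily close to $z^*$ therefore leave a fixed neighborhood of $Z^*$. The theorem is proved.

## 8. Counterexample with smooth coefficients

We first construct an oscillation that survives small perturbations. On a probability space with measure $\mathsf P$, let $0\le\chi\le1$ be measurable and equal to one on a set $\Pi$ with $\mathsf P(\Pi)\ge2/3$. For a measurable function $w$, consider

$$u^{k+1}=\pi_{[-1,1]}\big(u^k-\beta\chi(\zeta^k+w)\big),\qquad\zeta^{k+1}=\zeta^k+\beta y_k,\qquad y_k=\int\chi u^k\,d\mathsf P,\tag{8.1}$$

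where $|u^0|\le1$. Call a state *saturated* if $|\zeta^k|\le1$ and $u^k$ is identically $1$ or identically $-1$ on $\Pi$.

**Lemma 3.** *For each $\beta_0\in(0,1]$ there is $\varepsilon(\beta_0)>0$, independent of $\mathsf P$, $\chi$ and $\Pi$, with the following property. If $\beta_0\le\beta\le1$, $|w|\le\varepsilon(\beta_0)$ and the initial state is saturated, then saturated states occur infinitely often and $|\zeta^k|\le6$ for all $k$.*

P r o o f. **1.** First let $w=0$ and, by symmetry, $u^0=1$ on $\Pi$. Call step $k$ an *overshoot* if $|u^k-\beta\zeta^k|>1$ on $\Pi$. Suppose that there is none. Then $Q_k=\beta\sum_{j<k}\zeta^j$ stays in $[0,2]$. With $\bar Q_k=\max_{j\le k}Q_j$, induction gives

$$u^k=\max(u^0,\chi\bar Q_k-1)-\chi Q_k.$$

Thus $y_k=\phi(\bar Q_k)-\lambda Q_k$, where $\lambda=\int\chi^2d\mathsf P>0$ and $\phi$ is Lipschitz with constant $\lambda$. Moreover,

$$Q_{k+2}-2Q_{k+1}+Q_k=\beta^2y_k=\beta^2\big(\phi(\bar Q_k)-\lambda Q_k\big).$$

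The characteristic roots $1\pm i\beta\sqrt\lambda$ lie outside the unit circle, and the forcing term $\phi(\bar Q_k)$ converges. So the bounded sequence $Q_k$ has a limit $Q_\infty$, and it is eventually constant if $\bar Q_k$ is.

Suppose that $\bar Q_k$ is not eventually constant. Then $\bar Q_k\uparrow Q_\infty$ and $\phi(Q_\infty)=\lambda Q_\infty$, whence $y_k\ge\lambda(\bar Q_k-Q_k)\ge0$. The sequence $Q_k$ is then convex and bounded, hence nonincreasing. This makes $\bar Q_k$ constant, a contradiction.

Consequently $\zeta^k=y_k=0$ for large $k$. By (8.1), $\zeta^k(y_{k+1}-y_k)\le0$. If $\zeta^{k+1}=y_{k+1}=0$, this inequality reads $\beta y_k^2\le0$, so $y_k=\zeta^k=0$. Going backward we reach $y_0=0$, although $y_0\ge1/3$. Hence an overshoot occurs.

**2.** An overshoot at the bound $+1$ requires $\zeta^k<0$. Further overshoots follow while $\zeta$ is negative, and each raises $\zeta$ by an amount between $\beta/3$ and $\beta$. The bound $-1$ is symmetric. So some overshoot ends with $|\zeta|<1$.

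If $\zeta>1$ for $\lceil2/\beta\rceil$ consecutive steps, then $u=-1$ on $\Pi$, and $\zeta$ decreases for as long as it exceeds one. With the symmetric statement, this gives $|\zeta^k|\le5$ for all $k$.

**3.** For $w=0$, the number $\zeta^k$ and the value of $u^k$ on $\Pi$ depend continuously on $\beta$, $\zeta^0$ and the joint distribution of $(\chi,u^0)$. Probability measures on $[0,1]\times[-1,1]$ that give mass at least $2/3$ to the point $(1,1)$ form a weakly compact set. Hence an overshoot ending with $|\zeta|<1$ occurs within a uniformly bounded number of steps, with a uniform margin in both strict inequalities.

Over that many steps, the term $w$ changes $\zeta^k$ and every value of $u^k$ by at most $C\sup|w|$. For small $w$ the process therefore returns to a saturated state, and $|\zeta^k|\le6$ until it does. Repeating this argument proves the lemma.

**Theorem 4.** *There is a problem (1.1)–(1.3) with $n=2$, $r=m=1$, $D=0$ and $B\in C^\infty$ that satisfies Slater's condition and has the following properties. Its saddle point is unique and nonsingular, and the optimal control switches once. For every $\alpha>0$, method (2.1) fails to converge in norm from some starting points arbitrarily close to the saddle point.*

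P r o o f. **1.** Fix a smooth function $\chi_0:[0,1]\to[0,1]$ that is positive on $(0,1)$, vanishes to infinite order at both ends, and equals one on $[0.1,0.9]$. Put $\tau_1=s_0=1$. Given $\tau_j$, define

$$g_j=e^{-1/\tau_j},\qquad s_j=\min\Big\{s_{j-1}/2,\ \sqrt{2\tau_j}\;\varepsilon\big(g_j\sqrt{2\tau_j}/j\big)\Big\},$$

and choose $0<\tau_{j+1}\le\tau_j/10$ with $6\sqrt{2\tau_{j+1}}\le s_j$. For $\tau_{j+1}<|t|\le\tau_j$ put

$$g(t)=g_j\,\chi_0\Big(\frac{|t|-\tau_{j+1}}{\tau_j-\tau_{j+1}}\Big),\qquad s(t)=s_j\operatorname{sign}t,$$

and let $g(0)=s(0)=0$. Both $g$ and $sg$ belong to $C^\infty[-1,1]$.

On $[-1,1]$ take $B=(g,sg-g)^T$ and $x_0=0$. Minimize the second terminal coordinate subject to the first being nonpositive. The control $u=-1$ verifies Slater's condition. Since $\sigma_p=g\,(s+p-1)$ and $g$ is even, $u^*=-\operatorname{sign}t$, $p^*=1$ is a nonsingular saddle point. The optimal control is unique by (2.3), and the multiplier is unique because $s_j\to0$.

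**2.** Given $\alpha>0$, take any $j\ge2$ so large that $\alpha\ge1/j$ and $\beta=\alpha g_j\sqrt{2\tau_j}\le1$. Start from $p^0=1$, with $u^0=1$ on $[-\tau_j,\tau_j]$ and $u^0=u^*$ elsewhere. The distance from this point to the saddle point tends to zero as $j\to\infty$.

As long as $|p^k-1|\le s_{j-1}<1$, the control outside $[-\tau_j,\tau_j]$ stays equal to $u^*$ and contributes zero to the constraint. On $[-\tau_j,\tau_j]$ with normalized Lebesgue measure, the method then coincides with (8.1) for

$$\chi=g/g_j,\qquad\zeta^k=(p^k-1)/\sqrt{2\tau_j},\qquad w=s/\sqrt{2\tau_j}.$$

The set $\Pi=\{\chi=1\}$ is symmetric and has relative measure at least $0.72$, so Lemma 3 applies. It gives $|p^k-1|\le6\sqrt{2\tau_j}\le s_{j-1}$, and the reduction is therefore valid for all $k$.

Infinitely often $u^k$ is identically $1$ or $-1$ on $\Pi$, and then $|u^k-u^*|=2$ on half of $\Pi$. Any limit of the method would be the unique saddle point, so no limit exists. The theorem is proved.

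## 9. Conclusion

For terminal linear programming with box-constrained controls, piecewise analytic dynamics and a nonsingular saddle point, simple iteration with a small constant step converges strongly in all variables. It needs no prediction, averaging or regularization, since the bounds on the control supply the damping. Under the hypotheses of Theorem 3, the classical instability persists for small steps exactly when a solution of the static linear program lies in the interior of the attainability set. The threshold $\alpha_0$ does not depend on the starting point, but it involves constants obtained by compactness, and we do not give a practical formula for it.

## REFERENCES

1. **Antipin A.S., Khoroshilova E.V.** Linear programming and dynamics // Ural Math. J. 2015. Vol. 1, no. 1. P. 3–19.
2. **Korpelevich G.M.** The extragradient method for finding saddle points and other problems // Ekonomika i Mat. Metody. 1976. Vol. 12, no. 4. P. 747–756. (in Russian)
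3. **Arrow K.J., Hurwicz L., Uzawa H.** Studies in Linear and Non-Linear Programming. Stanford: Stanford University Press, 1958.
4. **He B., You Y., Yuan X.** On the convergence of primal-dual hybrid gradient algorithm // SIAM J. Imaging Sci. 2014. Vol. 7, no. 4. P. 2526–2537.
5. **Zamani M., Abbaszadehpeivasti H., de Klerk E.** Convergence rate analysis of the gradient descent-ascent method for convex-concave saddle-point problems. arXiv:2209.01272, 2022.
6. **He B., Xu S., Yuan X.** On convergence of the Arrow–Hurwicz method for saddle point problems // J. Math. Imaging Vision. 2022. Vol. 64. P. 662–671.
7. **Nan T., Iyengar G., Kroer C., Das Gupta S.** AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.
8. **Preininger J., Vuong P.T.** On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions // Comput. Optim. Appl. 2018. Vol. 70. P. 221–238.
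9. **Felgenhauer U.** On stability of bang-bang type controls // SIAM J. Control Optim. 2003. Vol. 41, no. 6. P. 1843–1867.
10. **Krasnosel'skii M.A., Pokrovskii A.V.** Systems with Hysteresis. Berlin: Springer, 1989.
11. **Holding T., Lestas I.** Stability and instability in saddle point dynamics. Part II: The subgradient method. arXiv:1707.07351, 2017.
12. **Kleinbock D.Y., Margulis G.A.** Flows on homogeneous spaces and Diophantine approximation on manifolds // Ann. of Math. 1998. Vol. 148. P. 339–360.
13. **Bierstone E., Milman P.D.** Semianalytic and subanalytic sets // Publ. Math. IHÉS. 1988. Vol. 67. P. 5–42.
14. **Goldman A.J., Tucker A.W.** Theory of linear programming // Linear Inequalities and Related Systems. Princeton: Princeton University Press, 1956. P. 53–97.
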